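# Rerandomization via Any Solver

Claude

*Autonomous unpublished manuscript*

## Abstract

Optimization finds balanced treatment assignments much faster than acceptance-rejection sampling. However, the limit theory of rerandomization assumes a uniform draw from the acceptable assignments, which an optimizer does not provide. We show that one preprocessing step restores this theory for every optimizer. Bundled rerandomization (BRR) divides the $n$ units at random into bundles with two halves of $k$ units each. A solver sees only the covariate contrast between the halves and chooses which half to treat. For independently sampled units with regular covariates, and without an outcome model, we prove that if $k\gg n^{1/3}$, the estimation error is asymptotically a linear function of the remaining imbalance plus an independent normal term. This holds uniformly over all solvers, including exact and adversarial ones, with bounds free of the number $p$ of covariates. For solvers that see only the Mahalanobis objective and covariates with i.i.d. latent components, $k\gg(n/p)^{1/3}$ suffices. This gives ideal precision and valid confidence intervals for every $p=o(n)$. Both thresholds are sharp for the variance. A design-based version covers fixed populations and solvers that know all potential outcomes.

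## 1 Introduction

Rerandomization improves on complete randomization (CR) by discarding assignments whose covariates are poorly balanced. Morgan and Rubin [16] accept an assignment $W$ when its Mahalanobis distance $M(W)$ is at most a threshold $a$. Li, Ding and Rubin [13] showed that the error of the difference in means then has two independent parts. One is linear in the remaining imbalance. The other is normal, with a fraction $1-R^2$ of the variance under CR. Wang and Li [22] showed that the first part can be removed when $p=o(\log n)$. We call the resulting variance the ideal precision.

Small thresholds make acceptance-rejection sampling impractical, so many authors have turned to optimization [1, 10, 11, 23]. Lu, Liu, Lin and Wang [14] consider the integer program

$$
\text{minimize } M(W)\quad\text{subject to } W\in\{0,1\}^n,\ \textstyle\sum_i W_i=n/2, \tag{1}
$$

and attack it with a fast local search called BRAIN. Their theory aims beyond this one algorithm. Under a normality assumption, they state a variance reduction of at least $(1-a/p)R^2$ for a whole class of symmetric searches. They leave open whether other techniques, such as branch and bound, can be used, and how to handle tiers of covariates.

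The underlying question is whether an experimenter can use any solver and keep the guarantees of rerandomization. The proof in [14] treats the part of the outcome that is orthogonal to the covariates as untouched by the search. But this part can be a nonlinear function of the covariates, and a search can align the assignment with it. We show that a symmetric solver that sees only the objective of (1) can attain $M=o_P(p)$ and still multiply the variance under CR by a factor of order $n/p$.

Existing guarantees depend on the particular algorithm. Lu, Zhang and Zhu [15] restore uniformity through a Markov chain at stationarity. The Gram–Schmidt walk has its own variance bounds and limit theory [2, 6]. Gradient-based samplers rely on randomization tests [19]. A recent review [24] reports that no limit law is available for the fast search methods it surveys.

In this paper, we leave the solver arbitrary and change its input. Each variable of the integer program controls a random bundle of $2k$ units. We determine how large the bundles must be:

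1. The worst-case relative excess variance over all solvers is of order $n/k^3$. When it vanishes, every solver obeys the normal-plus-linear law (Theorems 1 and 4).
2. For solvers that see only the Mahalanobis objective and covariates with i.i.d. latent components, the order is $n/(pk^3)$. The bound $(1-a/p)R^2$ then holds asymptotically, and ideal precision and valid intervals are available for all $p=o(n)$ (Theorems 2–4).
3. For a fixed population, adding a little noise to the input makes the experiment behave like a Gaussian linear model, whatever the solver does (Theorem 5).

The results extend to sequential, stratified and cluster experiments, and to tiers of covariates. To our knowledge, they are the first limit theorems that hold uniformly over balancing algorithms without an outcome model.

The main tool bounds how much a sum of $k$ independent vectors reveals about a function of one summand. Dembo, Kagan and Shepp [3] showed that the explained fraction of variance is at most $1/k$. Johnson [8], building on [9], obtained $O(k^{-2})$ in one dimension for functions orthogonal to the affine ones. We extend their use of the Hoeffding decomposition to obtain $O(k^{-3})$ when the summands are symmetric and the function is also odd, with no dependence on dimension. This exponent produces the cube-root thresholds.

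## 2 Problem Setup

**The Neyman–Rubin Framework.** Unit $i$ has covariates $X_i\in\mathbb R^p$ and potential outcomes $Y_i(1),Y_i(0)$. Half of the $n$ units are treated. The estimand is $\tau=n^{-1}\sum_i\{Y_i(1)-Y_i(0)\}$. With $\mu_i=\{Y_i(1)+Y_i(0)\}/2$, the difference in means satisfies

$$
\widehat\tau-\tau=\frac2n\sum_i(2W_i-1)\mu_i .
$$

Except in Sections 3.4 and 4.4, the units are i.i.d. from a law that may depend on $n$. In those two sections they are fixed, and means and covariances refer to the finite population, with divisor $n-1$ for covariances.

**Standardized Quantities.** Let $\Sigma=AA^T$ be the covariance of the covariates, assumed nonsingular, and let $\sigma^2>0$ be the variance of $\mu_i$. Write $x_i$ for the centered version of $A^{-1}X_i$ and $y_i$ for the centered version of $\mu_i/\sigma$. Put $b=\operatorname{Cov}(x_i,y_i)$ and $R^2=|b|^2$. The mean squared error under CR is $V_{\rm CR}=4\sigma^2/n$. Define

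$$
T=\frac{\widehat\tau-\tau}{\sqrt{V_{\rm CR}}}=\frac1{\sqrt n}\sum_i(2W_i-1)y_i,\qquad Z=\frac1{\sqrt n}\sum_i(2W_i-1)x_i,\qquad M=|Z|^2 .
$$

Thus $M$ is the Mahalanobis distance based on $\Sigma$. We write $|\cdot|$ for the Euclidean norm and $\|\cdot\|$ for the $L^2$ norm. The letters $c,C$ denote positive absolute constants unless stated otherwise.

## 3 The BRR Method

We first describe the algorithm and its statistical properties. We then show that the bundle sizes cannot be reduced, and give the design-based version.

### 3.1 The BRR Algorithm

Assume $n=2km$. A *solver* is any measurable map from an $m\times p$ matrix and an independent random seed to $\{-1,1\}^m$. It may depend on the law of the units, including the outcomes.

> **Algorithm 1: Bundled rerandomization (BRR)**
>
> **Input:** covariates, half-bundle size $k$, a solver.
>
> 1. Arrange the units at random into $m$ bundles. Bundle $j$ has halves $I_j^+$ and $I_j^-$ of size $k$.
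> 2. Form the matrix $B$ with rows $B_j=(2k)^{-1/2}\big(\sum_{i\in I_j^+}X_i-\sum_{i\in I_j^-}X_i\big)$.
> 3. Run the solver on $B$ to obtain $s\in\{-1,1\}^m$. Replace $s$ by $-s$ with probability $1/2$.
> 4. Treat $I_j^+$ if $s_j=1$, and treat $I_j^-$ otherwise.
>
> **Output:** the assignment $W$.

The coin in step 3 gives every unit treatment probability $1/2$. Hence $\widehat\tau$ is exactly unbiased given the units. Independent runs give the i.i.d. assignments needed for a Fisher randomization test.

Let $U$ have rows $U_j=A^{-1}B_j$, so that $Z=m^{-1/2}\sum_js_jU_j$. Let $P$ be the orthogonal projection onto the column space of $B$. The bundled counterpart of (1) is

$$
\text{minimize } \widehat M(s)=s^TPs\quad\text{subject to } s\in\{-1,1\}^m. \tag{2}
$$

When $B$ has full column rank, $\widehat M$ is the Mahalanobis distance with $\Sigma$ estimated by $B^TB/m$.

We call a solver *invariant* if it uses $B$ only through $UU^T=B\Sigma^{-1}B^T$. Since $P$ is a function of $UU^T$, every algorithm whose only input is the program (2) is invariant. This includes BRAIN, tabu search and branch and bound. Invariance plays a similar role in matching [20] and in [16].

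### 3.2 Statistical Properties of BRR

Let $D,D'$ be independent copies of $(x_1-x_2)/\sqrt2$. Let $r(w)$ be the residual of $Y_1(w)$ after linear projection on $(1,X_1)$.

**Condition 1** (regular covariates). There is $\kappa\ge1$ such that, for all square-integrable $f$,

$$
\min_{\ell\ \rm affine}\mathbb E\{f(D)-\ell(D)\}^2\le\kappa\,\mathbb E\operatorname{Var}[f(D)+f(D')\mid D+D'].
$$

**Condition 2** (i.i.d. components). The matrix $A$ can be chosen so that $x_1$ has i.i.d. coordinates.

**Condition 3** (tails). The vector $x_1$ has sub-Gaussian norm at most $K$. Each $r\in\{r(0),r(1),r(0)+r(1)\}$ satisfies $\mathbb Er^4\le K(\mathbb Er^2)^2$.

Condition 1 says that $D+D'$ nearly determines $f(D)+f(D')$ only when $f$ is nearly affine. It is a multivariate form of the spectral condition in [8], and is unchanged by invertible affine transformations. It allows discrete and dependent covariates.

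**Proposition 1.** *Condition 1 holds in the following cases.*

*(a) The covariates are Gaussian, with $\kappa=1$.*

*(b) The vector $x_1$ has a positive $C^1$ density, Poincaré constant $C_P$, and Fisher information matrix at most $JI_p$, with $\kappa=C_PJ+1/2$.*

*(c) The covariates are the indicators of one categorical variable, or one variable whose support is a finite interval of integers, with some finite $\kappa$.*

*(d) The covariates consist of independent blocks that satisfy Condition 1, with $\kappa$ the largest of their constants.*

*(e) The covariate law has density in $[1/L,L]$ relative to a law with constant $\kappa_0$, with $\kappa=L^6\kappa_0$.*

Our first theorem places no restriction on the solver or on $p$.

**Theorem 1.** *Suppose Condition 1 holds and $k\ge3$. Put $\delta=\kappa\sqrt{n/k^3}$. For every solver,*

$$
\mathbb ET^2\le1-R^2+\Big(\|b^TZ\|+C\delta\sqrt{1-R^2}\Big)^2. \tag{3}
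$$

*If $r(0)+r(1)$ has kurtosis at most $K$, then on an enlarged probability space there is $\xi\sim N(0,1)$, independent of $(B,s)$, such that*

$$
\mathbb E\Big|T-b^TZ-\sqrt{1-R^2}\,\xi\Big|\le C\sqrt{1-R^2}\,\Big(\delta+\frac K{\sqrt m}\Big). \tag{4}
$$

So when $k\gg n^{1/3}$ and $m\to\infty$, a solver affects the limit law only through the imbalance $Z$ that it leaves. For invariant solvers, more covariates permit smaller bundles.

**Theorem 2.** *Suppose Conditions 1 and 2 hold, $k\ge3$ and $m\ge p$. For every invariant solver, the conclusions of Theorem 1 hold with*

$$
\delta=\kappa\sqrt{\frac n{pk^3}},
$$

*and $\mathbb E[(b^TZ)^2\mid M]=R^2M/p$. In particular, if $\mathbb EM\le a\le p$, then*

$$
\frac{V_{\rm CR}-\mathbb E(\widehat\tau-\tau)^2}{V_{\rm CR}}\ge\Big(1-\frac ap\Big)R^2-C(\delta+\delta^2).
$$

Up to the error term, this is the bound stated in [14]. Here it needs neither normality nor constant treatment effects.

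We next turn to inference. Let $\widehat\sigma_w^2$ be the mean squared residual from the least-squares regression of the outcome on $(1,X)$ in arm $w$.

**Theorem 3.** *Suppose Conditions 1 and 3 hold with bounded constants, $R^2$ is bounded away from $1$, and $m/p\to\infty$. Assume one of the following.*

*(i) $k^3/n\to\infty$ and the solver attains $\widehat M=o_P(1)$.*

*(ii) Condition 2 holds, $pk^3/n\to\infty$, and the solver is invariant and attains $\widehat M=o_P(p)$.*

*Then $(\widehat\tau-\tau)/\sqrt{(1-R^2)V_{\rm CR}}$ converges in distribution to $N(0,1)$. The interval*

$$
\widehat\tau\pm z_{1-\alpha/2}\sqrt{2(\widehat\sigma_1^2+\widehat\sigma_0^2)/n}
$$

*has asymptotic coverage at least $1-\alpha$, with equality under constant treatment effects.*

Local search already meets the balance requirement in (ii).

**Proposition 2.** *Suppose $x_1$ has sub-Gaussian norm at most $K$, $m$ is even, and $m/p\to\infty$. With probability tending to one, every $s$ with $\sum_js_j=0$ that cannot be improved by switching a pair of opposite signs satisfies $\widehat M(s)\le C_Kp^2/m$.*

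For any $p=o(n)$, a bundle size of order $\sqrt{n/p}$ gives both $m/p\to\infty$ and $pk^3/n\to\infty$. Run BRAIN on (2), and stop at a threshold $a=o(p)$ or at a local optimum. Under the distributional assumptions of Theorem 3(ii), this design has ideal precision and valid intervals. So does the exact solution of (2).

### 3.3 Sharpness of the Bundle Size

Define

$$
\gamma(x)=\frac{x^{(1)}(|x|^2-p-2)}{\sqrt{2(p+2)}},
$$

where $x^{(1)}$ is the first coordinate. Take $X_i\sim N(0,I_p)$ and $Y_i(0)=Y_i(1)=\gamma(X_i)$. Conditions 1–3 then hold with absolute constants, and $R^2=0$.

**Theorem 4.** *In this model, let $k\ge1$ be arbitrary and let $m/p\to\infty$. The following hold for all large $n$.*

*(a) Some solver with $\mathbb EM=o(p)$ has $\mathbb ET^2\ge1+cn/k^3$.*

*(b) Some solver that sees only $P$, and has $\mathbb EM=o(p)$, has $\mathbb ET^2\ge1+cn/(pk^3)$.*

For $k\ge3$, these bounds match Theorems 1 and 2 up to constants. With $k=1$, part (b) gives the example announced in the introduction. Symmetry and a small Mahalanobis distance therefore do not by themselves imply any variance reduction.

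### 3.4 Design-Based Guarantees

Now fix the units. The solver may know every $X_i$, $Y_i(0)$ and $Y_i(1)$. Such a solver could often identify the members of a bundle from its exact contrast. We therefore give it the noisy input

$$
\widetilde U=\rho(U+\eta G),\qquad\rho=(1+\eta^2)^{-1/2},
$$

where $\eta>0$ and $G$ is an independent standard Gaussian matrix. The arrangement of the units and $G$ are hidden from the solver. Conditions 1–3 are no longer needed. Put

$$
\omega=\Big\{\frac1n\sum_i(|x_i|^2+y_i^2)^4\Big\}^{1/2}.
$$

Let $U^*$ be a standard Gaussian $m\times p$ matrix. Let $s^*$ be the result of step 3 on input $U^*$, and put $Z^*=m^{-1/2}\sum_js_j^*U_j^*$.

**Theorem 5.** *Let $\xi,\xi'$ be standard normal variables independent of everything else. For every finite population and every solver, the total variation distance between*

$$
(\widetilde U,\ s,\ T+\eta\xi')\qquad\text{and}\qquad\Big(U^*,\ s^*,\ \rho\,b^TZ^*+\sqrt{1+\eta^2-\rho^2R^2}\ \xi\Big)
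$$

*is at most $C\eta^{-2}(\omega^2n/k^3)^{1/4}$.*

If the standardized variables have bounded eighth moments, then $\omega=O(p^2)$. When $k^3\gg np^4$, the bound then vanishes with $\eta\to0$ slowly enough. For fixed $p$ the requirement is again $k\gg n^{1/3}$. It is compatible with $m\gg p$ whenever $p=o(n^{2/7})$.

Suppose the solver uses only $\widetilde U\widetilde U^T$ and $M^*=|Z^*|^2=O_P(p)$. Then $Z^*$ is spherically symmetric, so $T$ has the same asymptotic distribution as

$$
\sqrt{1-R^2}\,\xi+R\sqrt{M^*}\,\theta. \tag{5}
$$

Here $\theta$ is one coordinate of a uniform unit vector in $\mathbb R^p$, and $\xi,M^*,\theta$ are independent. This is the law of [13], with their truncated chi-square variable replaced by the imbalance that the solver attains on Gaussian data.

## 4 BRR for Structured Randomized Experiments

Because the solver is arbitrary, most experimental structures need no new analysis.

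### 4.1 BRR for Sequentially Randomized Experiments

Form the bundles within each stage, and toss the coin of step 3 at the outset. The bundles remain i.i.d. A rule that fixes the signs of each stage from the contrasts seen so far is a solver. Theorems 1–3 therefore apply as stated, in particular to SeqBRAIN [14] run on bundles.

### 4.2 BRR for Stratified Randomized Experiments

Suppose the strata are independent i.i.d. samples, and form the bundles within strata. From the viewpoint of one stratum, the contrasts of the others are part of the seed. So Theorem 1 holds in each stratum even when the solver optimizes all strata jointly. The residuals of different strata are conditionally independent given all contrasts and signs, so the normal variables in (4) can be taken independent. The linear terms involve the stratum-specific slopes and imbalances.

### 4.3 BRR for Cluster Randomized Experiments

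Treat i.i.d. clusters as the units, with cluster totals as outcomes. The Horvitz–Thompson estimator is the difference in mean totals divided by the average cluster size. Theorems 1–3 apply to this difference, with their conditions imposed at the cluster level.

### 4.4 BRR with Tiers of Covariates

In the setting of Section 3.4, take $A$ lower triangular. The column blocks of $U$ are then the orthogonalized tiers of [17]. Let tier $t$ have dimension $p_t$, and let $R_t$ be the length of the corresponding block of $b$.

Consider any multi-objective solver that sees only the Gram matrices of the blocks of $\widetilde U$. The law of $Z^*$ is invariant under separate rotations of its blocks. If their squared lengths satisfy $\mathbb EM_t^*\le a_t\le p_t$, then Theorem 5 replaces (5) by

$$
\sqrt{1-R^2}\,\xi+\sum_tR_t\sqrt{M_t^*}\,\theta_t .
$$

The $\theta_t$ are coordinates of uniform unit vectors in $\mathbb R^{p_t}$, independent of each other and of the remaining variables. This law has variance at most $1-\sum_t(1-a_t/p_t)R_t^2$.

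## 5 Conclusion

Random bundling separates the statistical analysis of a balanced design from the algorithm that computes it. Above a sharp cube-root bundle size, the solver matters only through the balance it achieves. Heuristic, exact and multi-objective methods can then be chosen on computational grounds.

**Limitations.** We treat only equal group sizes. The range $p=o(n)$ requires sampled units and Conditions 1–3, and we do not know whether the design-based range $p=o(n^{2/7})$ is optimal. Bundling reduces the number of variables, and hence the best attainable balance. Our results do not cover BRAIN run on individual units. The constants are not optimized, and we have not studied small samples numerically.

# Appendix

Appendix A contains four lemmas. Appendix B proves the theorems and then the propositions.

## A Auxiliary Results

### A.1 A Third-Order Maximal Correlation Inequality

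Recall the Hoeffding decomposition. A symmetric square-integrable function $\varphi$ of $k$ i.i.d. variables is an orthogonal sum of terms indexed by subsets of the variables. The term for a subset of size $r$ is a symmetric function $\varphi_r$ that is centered in each argument. In particular, $\|\varphi\|^2=\sum_r\binom kr\|\varphi_r\|^2$.

Let $\Pi$ be the projection onto linear functions of $D$. For a function of a sum, write

$$
F(D+D')=F_0+F_1(D)+F_1(D')+F_2(D,D').
$$

Given $D+D'$, the variables $F_1(D)+F_1(D')$ and $F_2(D,D')$ have the same variance. Condition 1 therefore implies

$$
\|(I-\Pi)F_1\|^2\le\kappa\|F_2\|^2. \tag{6}
$$

**Lemma 1.** *Suppose Condition 1 holds. Let $S=D_1+\dots+D_k$ be a sum of $k\ge3$ independent copies of $D$. If $f$ is odd and $\Pi f=0$, then*

$$
\big\|\mathbb E[f(D_1)\mid S]\big\|^2\le2\kappa^2\binom k3^{-1}\|f\|^2 .
$$

*Proof.* Let $\varphi=\mathbb E[f(D_1)\mid S]$. Since $D$ is symmetric, $\varphi$ and each $\varphi_r$ change sign when all arguments are negated.

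Fix $z$. The difference

$$
\mathbb E[\varphi\mid D_1=u,D_2=v,D_3=z]-\mathbb E[\varphi\mid D_1=u,D_2=v]
$$

is a function of $u+v$. Its Hoeffding decomposition in $(u,v)$ is

$$
\varphi_1(z)+\varphi_2(u,z)+\varphi_2(v,z)+\varphi_3(u,v,z).
$$

Let $\Pi_1,\Pi_2$ denote $\Pi$ acting on the first and second argument. Applying (6) and integrating over $z$ gives $\|(I-\Pi_1)\varphi_2\|^2\le\kappa\|\varphi_3\|^2$. By symmetry the same holds for $\Pi_2$.

Bilinear functions are even and $\varphi_2$ is odd, so $\Pi_1\Pi_2\varphi_2=0$. Hence

$$
\|\varphi_2\|^2=\|(I-\Pi_1)\varphi_2\|^2+\|\Pi_1(I-\Pi_2)\varphi_2\|^2\le2\kappa\|\varphi_3\|^2 .
$$

Now apply (6) to $\mathbb E[\varphi\mid D_1,D_2]$, which is a function of $D_1+D_2$:

$$
\|(I-\Pi)\varphi_1\|^2\le\kappa\|\varphi_2\|^2\le2\kappa^2\|\varphi_3\|^2\le2\kappa^2\binom k3^{-1}\|\varphi\|^2 .
$$

Finally, $\|\varphi\|^2=\langle f,\varphi_1\rangle=\langle f,(I-\Pi)\varphi_1\rangle$. The Cauchy–Schwarz inequality completes the proof. ∎

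### A.2 A Uniform Deviation Bound

**Lemma 2.** *For i.i.d. vectors $\Phi_1,\dots,\Phi_m$ in a Euclidean space,*

$$
\Big\|\sup_{|\theta|=1}\Big|\sum_j\big(|\theta^T\Phi_j|-\mathbb E|\theta^T\Phi_j|\big)\Big|\Big\|\le4\sqrt{m\,\mathbb E|\Phi_1|^2}.
$$

*Proof.* Symmetrization and contraction [12, Lemma 6.3 and Theorem 4.12] each cost a factor of $2$. They leave the $L^2$ norm of $|\sum_j\varepsilon_j\Phi_j|$ with independent fair signs $\varepsilon_j$. This norm is $(m\mathbb E|\Phi_1|^2)^{1/2}$. ∎

We also use two standard sub-Gaussian facts [21, Chapters 4 and 6]. If $x_1$ has bounded sub-Gaussian norm, so do the isotropic vectors $U_j$. When $m/p\to\infty$, it follows that

$$
\|U^TU/m-I_p\|_{\rm op}=o_P(1),\qquad\max_j|U_j|^2=O_P(p+\log m). \tag{7}
$$

Thus $M=\{1+o_P(1)\}\widehat M$ uniformly in $s$, and $\max_jP_{jj}=o_P(1)$.

### A.3 Two Hellinger Bounds

Write $d_H^2=\int(\sqrt f-\sqrt g)^2$ for the squared Hellinger distance between laws with densities $f$ and $g$.

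**Lemma 3.** *Let $V,V'$ be symmetric random vectors, and let $G$ be an independent standard Gaussian vector. Then*

$$
d_H^2(V+G,V'+G)\le C\big(\|\operatorname{Cov}V-\operatorname{Cov}V'\|_F^2+\mathbb E|V|^8+\mathbb E|V'|^8\big).
$$

*Proof.* First suppose $|V|,|V'|\le1$. Relative to the law of $G$, the density of $V+G$ is

$$
q_V(u)=\mathbb E\big[e^{-|V|^2/2}\cosh(V^Tu)\big]\ge e^{-1/2}.
$$

Hence $d_H^2\le\mathbb E\{q_V(G)-q_{V'}(G)\}^2$. For independent $V,V'$ we have $\mathbb E[q_V(G)q_{V'}(G)]=\mathbb Ee^{V^TV'}$. Expanding the exponential and using symmetry gives

$$
d_H^2\le\sum_{r=2,4,\dots}\frac{|\mathbb EV^{\otimes r}-\mathbb EV'^{\otimes r}|^2}{r!}\le\tfrac12\|\operatorname{Cov}V-\operatorname{Cov}V'\|_F^2+\big(\mathbb E|V|^4+\mathbb E|V'|^4\big)^2 .
$$

In general, replace $V$ by $V1\{|V|\le1\}$. This moves the law of $V+G$ by squared Hellinger distance at most $2\mathbb P(|V|>1)\le2\mathbb E|V|^8$. It changes the covariance by at most $\mathbb E|V|^4\le(\mathbb E|V|^8)^{1/2}$ in Frobenius norm. Treat $V'$ likewise and use the triangle inequality. ∎

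**Lemma 4.** *Suppose $V_j$ has a positive conditional density $f_j$ given $V_1,\dots,V_{j-1}$, for $j\le m$. Let $q$ be a density and put $\Lambda=\sum_j\mathbb Ed_H^2(f_j,q)$. The law of $(V_1,\dots,V_m)$ is within total variation distance $7\sqrt\Lambda$ of $q^{\otimes m}$.*

*Proof.* This is a standard chain inequality, which we prove for completeness. Put $r_j=\sqrt{q(V_j)/f_j(V_j)}-1$. Given the past, $r_j$ has mean $-d_H^2(f_j,q)/2$ and second moment $d_H^2(f_j,q)$. Orthogonality of martingale differences gives $\mathbb E|\sum_jr_j|\le\sqrt\Lambda+\Lambda/2$. Moreover,

$$
\Big\{1-\prod_j(1+r_j)^2\Big\}_+\le2\Big|\sum_jr_j\Big|+4\sum_jr_j^2 .
$$

This is trivial if some $r_j<-1/2$, and otherwise follows from $\log(1+r)\ge r-r^2$. The expectation of the left side is the total variation distance. It is therefore at most $\min(1,2\sqrt\Lambda+5\Lambda)\le7\sqrt\Lambda$. ∎

## B Proofs

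### B.1 Proof of Theorem 1

If $R^2=1$, then $T=b^TZ$ and there is nothing to prove. Otherwise define

$$
e_i=\frac{y_i-b^Tx_i}{\sqrt{1-R^2}},\qquad E_j=\frac1{\sqrt{2k}}\Big(\sum_{i\in I_j^+}e_i-\sum_{i\in I_j^-}e_i\Big),\qquad g(U_j)=\mathbb E[E_j\mid U_j].
$$

Then $T=b^TZ+\sqrt{1-R^2}\,(T_1+T_2)$, where

$$
T_1=\frac1{\sqrt m}\sum_js_j\{E_j-g(U_j)\},\qquad T_2=\frac1{\sqrt m}\sum_js_jg(U_j).
$$

*The predictable term $T_2$.* Let $f(d)=\mathbb E[(e_1-e_2)/\sqrt2\mid(x_1-x_2)/\sqrt2=d]$. Exchanging the two units shows that $f$ is odd. Also $\|f\|\le1$, and $\Pi f=0$ because $e_i$ is uncorrelated with $x_i$.

Pair off the two halves of a bundle. Then $U_j=k^{-1/2}(D_1+\dots+D_k)$ and $g(U_j)=\sqrt k\,\mathbb E[f(D_1)\mid U_j]$. Lemma 1 gives

$$
\|g\|^2\le\frac{12\kappa^2}{(k-1)(k-2)}\le\frac{54\kappa^2}{k^2}. \tag{8}
$$

Whatever the signs are, $\|T_2\|\le\sqrt m\,\|g\|$. Hence

$$
\|g\|\le C\delta\qquad\text{and}\qquad\|T_2\|\le C\delta. \tag{9}
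$$

*The remaining term $T_1$.* The bundles are independent, and $s$ is a function of $U$ and independent randomness. Given $(U,s)$, the summands of $T_1$ are therefore independent and centered, while $Z$ and $T_2$ are fixed. It follows that

$$
\mathbb ET^2=(1-R^2)(1-\|g\|^2)+\big\|b^TZ+\sqrt{1-R^2}\,T_2\big\|^2 . \tag{10}
$$

Together with (9), this proves (3).

For (4), put

$$
v=\frac1m\sum_j\operatorname{Var}[E_j\mid U_j],\qquad L=\frac1{m^{3/2}}\sum_j\mathbb E\big[|E_j-g(U_j)|^3\mid U_j\big].
$$

The mean central limit theorem [5] states that a sum of independent centered variables, with total variance $v$ and total third absolute moment $L$, is within Wasserstein-1 distance $L/v$ of $N(0,v)$. When $v<1/2$, use instead the trivial bound $2\sqrt v\le3|v-1|$. The conditional law of $T_1$ is thus within $2L+4|v-1|$ of $N(0,1)$.

Since $\mathbb EE_j^4\le3K$, we have

$$
\mathbb EL\le CK/\sqrt m,\qquad\mathbb E|v-1|\le\|g\|^2+\sqrt{3K/m}.
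$$

The conditional quantile coupling gives a variable $\xi$ that is standard normal given $(U,s)$ and attains the Wasserstein distance. As $\|g\|\le1$, it satisfies $\mathbb E|T_1-\xi|\le C(\|g\|+K/\sqrt m)$. Now (9) proves (4). ∎

### B.2 Proof of Theorem 2

Choose $A$ as in Condition 2. Then $U_j$ has i.i.d. symmetric coordinates. Let $\mathcal G$ be the group of signed permutation matrices. For an invariant solver,

$$
(UO^T,s)\overset d=(U,s)\qquad\text{for all }O\in\mathcal G. \tag{11}
$$

So $\mathbb E[ZZ^T\mid M]$ commutes with $\mathcal G$ and equals $(M/p)I_p$. This proves the formula for $(b^TZ)^2$. The variance bound then follows from (3).

It remains to prove (9) with the new $\delta$. The bound on $\|g\|$ follows from (8) and $m\ge p$. For $T_2$ we may assume $p\ge3$, since Theorem 1 covers $p\le2$ up to a constant.

For $S\subseteq[p]$, let $g_S$ be the component of $g$ that is odd in each coordinate in $S$ and even in the others. These components are orthogonal, and $g_\varnothing=0$ because $g$ is odd. Write $g=g_{[p]}+h$.

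*The fully odd component.* The map $f\mapsto\mathbb E[f(D_1)\mid U_j]$ is a tensor product of $p$ one-dimensional maps, each of which preserves parity. Each has norm at most $k^{-1/2}$ on centered functions $\phi$, because $k$ times its value is a conditional expectation of $\sum_l\phi(D_l)$. Therefore

$$
\|g_{[p]}\|^2\le k^{1-p}\le\frac3{pk^2}.
$$

This component contributes at most $\sqrt{3m/p}\,/k$ to $\|T_2\|$.

*The other components.* Define the vector $\Phi(u)=|\mathcal G|^{-1/2}(h(Ou))_{O\in\mathcal G}$, so that $\mathbb E|\Phi(U_1)|^2=\|h\|^2$. Let $q$ be a function with $\|q\|=1$. Averaging first over signs and then over permutations $\pi$ gives

$$
\big|\mathbb E[q(U_1)\Phi(U_1)]\big|^2=\frac1{|\mathcal G|}\sum_O\langle q,h\circ O\rangle^2\le\sum_S\|q_S\|^2\,\frac1{p!}\sum_\pi\|h_{\pi(S)}\|^2\le\frac{\|h\|^2}p .
$$

The last step uses $h_\varnothing=h_{[p]}=0$ and the fact that every other $S$ has at least $p$ images under permutations. By duality, $\|\theta^T\Phi(U_1)\|\le\|h\|/\sqrt p$ for every unit vector $\theta$.

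By (11),

$$
\mathbb E\Big\{\sum_js_jh(U_j)\Big\}^2=\mathbb E\Big|\sum_js_j\Phi(U_j)\Big|^2\le\mathbb E\Big\{\sup_{|\theta|=1}\sum_j|\theta^T\Phi(U_j)|\Big\}^2 .
$$

Lemma 2 bounds the right side by $\|h\|^2(m/\sqrt p+4\sqrt m)^2$. Since $m\ge p$, the function $h$ contributes at most $5\|g\|\sqrt{m/p}$ to $\|T_2\|$. With (8), this proves (9). ∎

### B.3 Proof of Theorem 3

By (7), the assumptions on $\widehat M$ also hold for $M$. In case (i), $|b^TZ|\le\sqrt M=o_P(1)$. In case (ii), $\mathbb E[(b^TZ)^2\mid M]\le M/p=o_P(1)$, so again $b^TZ=o_P(1)$. In both cases $\delta\to0$ and $k,m\to\infty$. The normal limit follows from (4).

Let $\sigma_w^2=\mathbb Er(w)^2$. Then

$$
(1-R^2)V_{\rm CR}=\frac1n\mathbb E\{r(1)+r(0)\}^2\le\frac2n(\sigma_1^2+\sigma_0^2),
$$

with equality under constant effects. So it suffices to show that $\widehat\sigma_w^2=\{1+o_P(1)\}\sigma_w^2$. This is trivial if $\sigma_w=0$.

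For the upper bound, the residual sum of squares in arm $w$ is at most the sum of $r_i(w)^2$ over that arm. This is at most the sum, over bundles, of the larger of the two half-bundle sums. The latter has expectation at most $m(k+2\sqrt{Kk})\sigma_w^2$, and variance at most $2mKk\sigma_w^4$ by the Efron–Stein inequality. Hence $\widehat\sigma_w^2\le\{1+o_P(1)\}\sigma_w^2$.

For the lower bound we use Oliveira's theorem [18]. Consider $N$ i.i.d. vectors in $\mathbb R^d$ with identity second-moment matrix, whose unit projections have fourth moments at most $L$. With probability at least $1-e^{-t}$, their empirical second-moment matrix has smallest eigenvalue at least $1-C\sqrt{L(d+t)/N}$.

Apply this to $(1,x_i,r_i(w)/\sigma_w)$ with $t=2m$, and take a union bound over the $2^m$ possible arms. Since $p+m=o(n)$, the smallest eigenvalue is at least $1-o_P(1)$ in the realized arm. Every regression residual is a linear form in this vector with last coefficient $\sigma_w$. Thus $\widehat\sigma_w^2\ge\{1-o_P(1)\}\sigma_w^2$. ∎

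### B.4 Proof of Theorem 4

The function $\gamma$ has unit variance and is a linear combination of Hermite polynomials of total degree three. The cross-covariance of $X_i$ with its bundle's $U_j$ is $\pm(2k)^{-1/2}I_p$. Therefore $\mathbb E[\gamma(X_i)\mid U_j]=\pm(2k)^{-3/2}\gamma(U_j)$, and $g=\gamma/(2k)$. By (10),

$$
\mathbb ET^2=1-\frac1{4k^2}+\frac1{4k^2m}\,\mathbb E\Big\{\sum_js_j\gamma(U_j)\Big\}^2 . \tag{12}
$$

Since $m/p\to\infty$, it suffices to make the last expectation at least $cm^2$ in (a) and $cm^2/p$ in (b). The coin in step 3 does not affect it, so we ignore the coin.

*A balanced solver with a secondary objective.* Given $q\in\mathbb R^m$, take an optimal vertex of the linear program

$$
\max\{q^T\bar s:\ P\bar s=0,\ \bar s\in[-1,1]^m\}.
$$

As in the cube method [4], a vertex has at most $p$ fractional coordinates. Round them to signs so as to minimize $\widehat M$. Break all ties by a fixed rule depending only on $(P,q)$.

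Comparison with independent unbiased rounding gives $\widehat M(s)\le p\max_jP_{jj}$. By (7), $M=o_P(p)$. Also $M/p\le\|U^TU/m\|_{\rm op}$, which is bounded in $L^2$. Hence $\mathbb EM=o(p)$.

We claim that

$$
\sum_j|q_j-\gamma(U_j)|=o_P(m)\quad\Longrightarrow\quad q^Ts\ge m/27-o_P(m). \tag{13}
$$

By duality, the value of the linear program is $\min_\lambda\sum_j|q_j-\lambda^TU_j|$. The vector $\Phi_j=(\gamma(U_j),U_j)$ is isotropic. Its unit projections are Gaussian polynomials of degree at most three, so hypercontractivity bounds their $L^4$ norms by $3^{3/2}$. By Hölder's inequality their $L^1$ norms are at least $1/27$.

Lemma 2 and $|(1,-\lambda)|\ge1$ now show that the value is at least $m/27-o_P(m)$. Rounding loses at most $2\{p\sum_j\gamma(U_j)^2\}^{1/2}+o_P(m)=o_P(m)$. This proves (13). Taking $q_j=\gamma(U_j)$ proves (a).

*A solver that sees only $P$.* Put

$$
w_j=\frac{|U_j|^2-p-2}{\sqrt{2(p+2)}},\qquad\widehat w_j=\frac{(m-p)P_{jj}/(1-P_{jj})-p-2}{\sqrt{2(p+2)}} .
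$$

The Sherman–Morrison formula and the standard identity for inverse Wishart matrices give

$$
\frac{P_{jj}}{1-P_{jj}}=U_j^T\Big(\sum_{l\ne j}U_lU_l^T\Big)^{-1}U_j=\frac{|U_j|^2}{Q_j},
$$

where $Q_j\sim\chi^2_{m-p}$ is independent of $U_j$. Hence $\mathbb E(\widehat w_j-w_j)^2=O(p/m)$, and $|\widehat w-w|=o_P(\sqrt m)$.

The solver draws $v$ uniformly from the sphere of radius $\sqrt m$ in the range of $P$. It then applies the rule above with $q_j=v_j\widehat w_j$.

Let $v^0$ be the first column of $U$, rescaled to length $\sqrt m$. The pairs $(P,v)$ and $(P,v^0)$ have the same law. Indeed, both laws are invariant under the orthogonal group of $\mathbb R^m$, which acts transitively on such pairs. Since $\gamma(U_j)=U_j^{(1)}w_j$, the vector $(v_j^0\widehat w_j)_j$ satisfies the hypothesis of (13). As $q^Ts$ is a function of $(P,v)$, the actual solver also has $q^Ts\ge m/27-o_P(m)$.

Write $v=U\theta$, where $|\theta|=1+o_P(1)$ by (7). Put $\Psi=\sum_js_jw_jU_j$. Then

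$$
\theta^T\Psi=\sum_js_jv_jw_j\ge q^Ts-|v|\,|\widehat w-w|\ge m/27-o_P(m).
$$

So $\mathbb E|\Psi|^2\ge cm^2$. Applying a common rotation to the rows of $U$ leaves $P$ and $w$ unchanged, so $\Psi$ is spherically symmetric. Its first coordinate is $\sum_js_j\gamma(U_j)$, which therefore has second moment at least $cm^2/p$. With (12), this proves (b). ∎

### B.5 Proof of Theorem 5

Let $v_i=(x_i,y_i)\in\mathbb R^{p+1}$, with finite-population covariance

$$
\Gamma=\begin{pmatrix}I_p&b\\b^T&1\end{pmatrix}.
$$

Generate the bundles by drawing ordered pairs $(i,i')$ without replacement, $k$ pairs per bundle. Let $d_{jl}=(v_i-v_{i'})/\sqrt2$ for pair $l$ of bundle $j$. Put

$$
V_j=\frac1{\sqrt k}\sum_{l=1}^kd_{jl}+\eta\,(G_j,G_j'),
$$

where the $G_j'$ are additional independent standard normal variables. We compare $(V_1,\dots,V_m)$ with $m$ independent $N(0,\Gamma+\eta^2I)$ vectors by Lindeberg replacement.

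*One pair.* Suppose $N\ge2$ units remain when a pair is drawn. Given the earlier pairs, $d_{jl}$ is symmetric, and its covariance is the sample covariance $\Gamma_N$ of the remaining units. These units form a simple random sample of size $N$. Write

$$
\Gamma_N=\frac N{N-1}\big(\overline{vv^T}-\bar v\bar v^T\big).
$$

The matrix $\overline{vv^T}$ has mean $(1-1/n)\Gamma$, and the variances of its entries sum to at most $\omega/N$. Convex functions of a sum have smaller expectation without replacement than with replacement [7, Theorem 4]. Applying this to fourth powers of projections and averaging over directions gives $\mathbb E|\bar v|^4\le3\omega/N^2$. Also $\|\Gamma\|_F\le\operatorname{tr}\Gamma\le2\sqrt\omega$. Therefore

$$
\mathbb E\|\Gamma_N-\Gamma\|_F^2\le C\omega/N .
$$

For $\zeta\sim N(0,\Gamma)$, both $\mathbb E|d_{jl}|^8$ and $\mathbb E|\zeta|^8$ are at most $C\omega^2$.

*One bundle.* Replace $d_{jk},d_{j,k-1},\dots,d_{j1}$, in this order, by independent copies of $\zeta$. At each step, condition on the earlier pairs, the noise of earlier bundles, and the Gaussian vectors already inserted. Put $\epsilon=1/(\eta\sqrt k)$ and apply Lemma 3 to $\epsilon d_{jl}$ and $\epsilon\zeta$. The step moves the joint law of $(V_1,\dots,V_j)$ by Hellinger distance at most

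$$
C\big(\epsilon^2\sqrt{\omega/N}+\epsilon^4\omega\big).
$$

Within bundle $j$, the values of $N^{-1/2}$ sum to at most $\sqrt{2k/(m-j+1)}$. After all $k$ replacements, $V_j$ is $N(0,\Gamma+\eta^2I)$ and independent of $V_1,\dots,V_{j-1}$.

*All bundles.* By the triangle inequality within each bundle, the quantity in Lemma 4 satisfies

$$
\Lambda\le C\sum_{j=1}^m\Big(\frac{\epsilon^4\omega k}{m-j+1}+k^2\epsilon^8\omega^2\Big)\le C(\vartheta+\vartheta^2),\qquad\vartheta=\frac{\omega\sqrt m}{\eta^4k}.
$$

Here we used $\sum_{i\le m}1/i\le2\sqrt m$. Total variation is at most one, so Lemma 4 bounds it by $C\sqrt\vartheta\le C\eta^{-2}(\omega^2n/k^3)^{1/4}$.

*The estimator.* The row $\widetilde U_j$ is $\rho$ times the first $p$ coordinates of $V_j$. Let $V_j^{\rm out}$ be the last coordinate. Then

$$
\frac1{\sqrt m}\sum_js_jV_j^{\rm out}=T+\eta\xi',\qquad\xi'=\frac1{\sqrt m}\sum_js_jG_j'.
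$$

The variable $\xi'$ is standard normal and independent of $(\widetilde U,s,T)$. So the first triple in the theorem is a function of $(V_1,\dots,V_m)$ and independent randomness.

In the Gaussian model, $V_j^{\rm out}$ equals $\rho b^TU_j^*$ plus an independent normal error of variance $1+\eta^2-\rho^2R^2$. The same function therefore produces the second triple. Applying a common function cannot increase total variation. ∎

### B.6 Proof of the Propositions

**Proof of Proposition 1.** Both sides of Condition 1 are unchanged when an affine function is added to $f$. So take $f$ orthogonal to the affine functions, and put $\mathcal Tf=\mathbb E[f(D)\mid D+D']$. The expected conditional variance is $2\|f\|^2-4\|\mathcal Tf\|^2$. Condition 1 is thus equivalent to

$$
\|\mathcal Tf\|^2\le\Big(\frac12-\frac1{4\kappa}\Big)\|f\|^2\quad\text{for all such }f. \tag{14}
$$

(a) For Gaussian covariates, $\mathcal T^*\mathcal T$ has eigenvalue $2^{-r}$ on Hermite polynomials of degree $r$. So (14) holds with $\kappa=1$.

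(b) We follow the argument of [9]. Let $\varrho$ be the score of $x_1$. Write $D'=(x_1-x_2)/\sqrt2$ and $\psi=\{\varrho(x_1)-\varrho(x_2)\}/\sqrt2$. Then $\psi$ is centered, with covariance at most $JI_p$. For smooth compactly supported $F$, integration by parts gives

$$
\nabla F_1(d)=-\mathbb E[F(d+D')\psi]=\lambda-\mathbb E[F_2(d,D')\psi]
$$

for a constant vector $\lambda$. Hence $\mathbb E|\nabla F_1(D)-\lambda|^2\le J\|F_2\|^2$. The vector $D$ also has Poincaré constant at most $C_P$, so

$$
\|(I-\Pi)F_1\|^2\le C_PJ\|F_2\|^2 .
$$

This extends by density to all square-integrable $F$. Take $F=2\mathcal Tf$. The expected conditional variance in Condition 1 equals $2\|f-F_1\|^2+\|F_2\|^2$, whereas

$$
\|f\|\le\|f-F_1\|+\sqrt{C_PJ}\,\|F_2\|.
$$

The Cauchy–Schwarz inequality gives $\kappa=C_PJ+1/2$.

(c) Both sides of Condition 1 are quadratic forms on a finite-dimensional space. It suffices to show that the right side vanishes only for affine $f$. Work with unscaled differences, and normalize $f(0)=0$.

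For an integer interval, vanishing implies $f(t+1)=f(t)+f(1)$, so $f$ is linear. For categories coded by affinely independent points $u_1,\dots,u_r$, it implies

$$
f(u_i-u_j)=f(u_i-u_1)-f(u_j-u_1).
$$

Affine independence again makes $f$ linear.

(d) The operator $\mathcal T^*\mathcal T$ is the tensor product of the corresponding operators for the blocks. Each factor has eigenvalue $1$ on constants and $1/2$ on linear functions. On the orthogonal complement its norm is at most $\lambda=1/2-1/(4\kappa)$. On functions orthogonal to the affine ones, the product therefore has norm at most $\max(\lambda,1/4)=\lambda$. This is (14).

(e) The density ratio for the unscaled difference lies in $[L^{-2},L^2]$. So the left side of Condition 1 grows by at most a factor $L^2$. The expected conditional variance is $\min_F\mathbb E\{f(D)+f(D')-F(D+D')\}^2$, which shrinks by at most a factor $L^4$. ∎

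**Proof of Proposition 2.** Let $u=Ps$. Switching $s_i=1$ and $s_j=-1$ changes $\widehat M$ by

$$
-4(u_i-u_j)+4(P_{ii}+P_{jj}-2P_{ij}).
$$

At a local optimum, $u_i-u_j\le2P_{ii}+2P_{jj}$ for all such pairs. Hence there is a number $t$ with $s_j(u_j-t)\le2P_{jj}$ for every $j$. Because $\sum_js_j=0$, we also have $\sum_js_j(u_j-t)=\widehat M(s)\ge0$. It follows that

$$
\sum_j|u_j-t|\le2\sum_j\{s_j(u_j-t)\}_+\le4p .
$$

Write $u=U\lambda$. The vectors $(U_j,1)$ have identity second-moment matrix, and their unit projections have bounded fourth moments. By Hölder's inequality and Lemma 2, with probability tending to one,

$$
\sum_j|\lambda^TU_j-t|\ge c_Km|\lambda|\qquad\text{for all }(\lambda,t).
$$

Thus $|\lambda|\le4p/(c_Km)$. By (7), $\widehat M(s)=|U\lambda|^2\le2m|\lambda|^2\le C_Kp^2/m$ with probability tending to one. ∎
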